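# Noisy Sparse Subspace Clustering using Greedy Neighbor Selection: A Short Proof of the Coherence-Based Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu, Li, Huang, Lin, Liu, and Gau gave coherence-based conditions under which matching pursuit (MP) and orthogonal matching pursuit (OMP) select only correct neighbors in sparse subspace clustering with bounded noise. Their proof solves a nonconvex optimization problem for the extreme inner products of two noisy points. We give a proof with no optimization, calculus, or induction. One selection test, checked by the triangle inequality for angles, covers every iteration. The proof also replaces their first condition by a strictly less demanding one in closed form. The printed version of that condition carries an extra factor of the noise level. We prove the theorem with this factor removed, and show by a four-point example that it is false with the factor retained.

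## 1 INTRODUCTION

Sparse subspace clustering (SSC) [1] partitions data lying near a union of subspaces by expressing each point through a few others, called its *neighbors*, and clustering the resulting graph. The basic theoretical requirement is the *subspace detection property* (SDP) [2]: all neighbors of a point should come from its own cluster. Guarantees for neighbor selection by $\ell_1$-minimization appear in [1-3]. The greedy algorithms MP [4] and OMP [5-6] are cheaper alternatives.

For noiseless data, SDP of OMP was established in terms of coherence and in-radius in [7-8], and in terms of covering radius and angular distance in [9-10]. Random noise is treated in [11-12]. The work closest to ours is that of Wu et al. [13], whose main theorem covers both MP and OMP under arbitrary noise of norm at most $\varepsilon$. It has one hypothesis for the first iteration and another for the later ones. Most of its proof concerns the first iteration, for which the largest and smallest inner products of two perturbed unit vectors are determined. This requires a reduction to noise of full norm, a Lagrange multiplier argument with a degenerate case, and a second analysis of critical points in the plane. We know of no other proof of the theorem.

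In this paper we show that the extremal problem can be bypassed. The simple test that [13] uses for the later iterations also settles the first one, with no loss of strength. The link is a pair of function evaluations in which the terms quadratic in the noise cancel. That link, and the closed-form condition it produces, are our contribution. The later iterations are handled essentially as in [13], and we include the argument for completeness.

The statement in [13] needs one correction. Its condition (9) multiplies the noise penalty by $\varepsilon$, although the function defining the penalty already contains that factor. Read literally, the theorem is false. We therefore prove it with the penalty supplied by Lemma 3.1 of [13], without using that lemma.

Section 2 fixes the model. Section 3 states and discusses the theorem, and Section 4 contains its entire proof. Section 5 gives the counterexample to the printed statement, and Section 6 concludes.

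## 2 SIGNAL MODEL

Let $\mathcal S_1,\dots,\mathcal S_L$, $L\ge2$, be nonzero subspaces of $\mathbb R^n$. A set $\mathcal X=\{\mathbf x_1,\dots,\mathbf x_N\}$ of unit vectors is partitioned into nonempty clusters $\mathcal X_k\subset\mathcal S_k$. We observe

$$\mathbf y_j=\mathbf x_j+\mathbf e_j,\qquad 1\le j\le N,\tag{1}$$

and write $\mathcal Y_k$ for the observations arising from $\mathcal X_k$. Throughout, we fix a point $\mathbf y_i\in\mathcal Y_k$ in a cluster with at least two points. An index $j\ne i$ is *correct* if $\mathbf x_j\in\mathcal X_k$, and *incorrect* otherwise.

Both algorithms start from the residual $\mathbf r_0=\mathbf y_i$ and repeat the step in Table I, breaking ties arbitrarily. They stop when an iteration limit is reached or when $\|\mathbf r_m\|_2\le\tau$, for a given $\tau\ge0$. In particular, every residual used for a selection is nonzero.

TABLE I
ITERATION $m+1$ OF MP AND OMP

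| | MP | OMP |
|---|---|---|
| Index $i_{m+1}$ | maximizes $\lvert\mathbf r_m^T\mathbf y_j\rvert$ over $j\ne i$ | maximizes $\lvert\mathbf r_m^T\mathbf y_j\rvert$ over $j\notin\{i,i_1,\dots,i_m\}$ |
| Residual $\mathbf r_{m+1}$ | component of $\mathbf r_m$ orthogonal to $\mathbf y_{i_{m+1}}$ | component of $\mathbf y_i$ orthogonal to $\mathbf y_{i_1},\dots,\mathbf y_{i_{m+1}}$ |

**Definition 2.1 (SDP).** *An algorithm achieves SDP for $\mathbf y_i$ if every index it selects is correct.* □

**Assumption 2.2.** *All noise vectors satisfy $\|\mathbf e_j\|_2\le\varepsilon$, where $\varepsilon>0$.* □

The angle between the lines spanned by nonzero vectors $\mathbf u$ and $\mathbf v$ is

$$d(\mathbf u,\mathbf v)\triangleq\cos^{-1}\frac{|\mathbf u^T\mathbf v|}{\|\mathbf u\|_2\|\mathbf v\|_2}\in[0,\pi/2].\tag{2}$$

Table II lists the geometric quantities of [13]. As usual, in-radii are measured within $\mathcal S_k$. We write $\mathbf P$ for the orthogonal projection onto $\mathcal S_k$.

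TABLE II
NOTATION

| Symbol | Meaning |
|---|---|
| $\mu=\mu_c(\mathcal X_k)$ | coherence: the largest $\lvert\mathbf u^T\mathbf v\rvert$ with $\mathbf u\in\mathcal X_k$ and $\mathbf v\in\mathcal X\setminus\mathcal X_k$ |
| $r_k$ | the least in-radius of $\operatorname{conv}(\pm(\mathcal X_k\setminus\{\mathbf x\}))$ over $\mathbf x\in\mathcal X_k$ |
| $\theta_k$ | the least $d(\mathbf u,\mathbf v)$ over nonzero $\mathbf u\in\mathcal S_k$ and $\mathbf v\in\mathcal S_{k'}$, $k'\ne k$ |
| $\phi_m$ | angle of deviation: $\tan^{-1}(\lVert\mathbf r_m-\mathbf P\mathbf r_m\rVert_2/\lVert\mathbf P\mathbf r_m\rVert_2)$, or $\pi/2$ if $\mathbf P\mathbf r_m=\mathbf 0$ |

## 3 MAIN RESULTS

Without noise, a greedy selection is correct whenever the residual is better aligned with some correct point than with all incorrect ones; see [6] and [8, Lemma 1]. With noise, a margin of $2\varepsilon$ suffices. This observation is implicit in [13, (35)-(36)], and it is the only property of the algorithms that we need.

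**Lemma 3.1.** *Let $m\ge0$. Suppose that some correct index $j$ satisfies*

$$\cos d(\mathbf r_m,\mathbf x_j)-\cos d(\mathbf r_m,\mathbf x_l)>2\varepsilon\quad\text{for every incorrect }l.\tag{3}$$

*Then $i_{m+1}$ is correct, for MP as well as for OMP.* □

To state the theorem, put $\alpha\triangleq\cos^{-1}\mu$ and $\beta\triangleq\cos^{-1}r_k$, both in $[0,\pi/2]$. Following [13], define the $2\pi$-periodic function

$$f_\varphi(\theta)\triangleq2\varepsilon\cos(\varphi/2+\theta)+\varepsilon^2\cos2\theta.\tag{4}$$

**Theorem 3.2.** *Each of MP and OMP achieves SDP for $\mathbf y_i\in\mathcal Y_k$ provided that*

$$\mu<r_k-\Big\{\max_{\theta}f_\alpha(\theta)-\min_{\theta}f_\beta(\theta)\Big\}\tag{5}$$

*and that every residual $\mathbf r_m$, $m\ge1$, which it uses for a selection satisfies*

$$\cos\big(\max\{\theta_k-\phi_m,0\}\big)+2\varepsilon<\max_{j\text{ correct}}\cos d(\mathbf r_m,\mathbf x_j).\tag{6}$$

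*The conclusion remains true when (5) is relaxed to*

$$\mu<r_k-4\varepsilon\cos\frac{\alpha-\beta}{4}.\tag{7}$$

□

Both statements are proved in Section 4. The following remarks are not needed for the proofs.

1. The first assertion is Theorem 3.2 of [13] with the correction announced above. Our (6) is condition (10) there. Condition (9) there is printed as
$$\mu<r_k-\varepsilon\Big\{\max_\theta f_\alpha(\theta)-\min_\theta f_\beta(\theta)\Big\}.\tag{8}$$
The outer factor $\varepsilon$ is absent from Lemma 3.1 of [13], and it enters when that lemma is applied in [13, (29)-(32)]. Applying the lemma as stated gives (5). Section 5 shows that (8) and (6) do not imply SDP.

2. The direct estimate $|\mathbf y_i^T\mathbf y_j-\mathbf x_i^T\mathbf x_j|\le2\varepsilon+\varepsilon^2$ does not recover the theorem. It requires $r_k-\mu>4\varepsilon+2\varepsilon^2$, which is more demanding than (5). By contrast, $r_k-\mu>4\varepsilon$ already implies (7).

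3. The extremal problem is avoidable because the competing inner products share the vector $\mathbf y_i$. Optimizing them separately lets $\mathbf e_i$ take one value against the correct neighbor and another in favor of the incorrect one. Test (3) uses a single $\mathbf y_i$. Its length then cancels, and only its direction matters.

4. The relaxation is strict whenever $\mu<r_k$. Put $\sigma=(\alpha+\beta)/2$ and $\eta=(\alpha-\beta)/4$. Section 4.2 shows that (7) means $\varepsilon<\varepsilon_0\triangleq\sin\sigma\sin\eta$. At $\varepsilon=\varepsilon_0$ we have $f_\alpha'(-\sigma/2)=-2\varepsilon_0\sin\eta\cos^2\sigma\ne0$, so inequality (11) below is strict. By continuity, (5) fails on an interval of noise levels just below $\varepsilon_0$, where (7) holds. Checking (7) also avoids the quartic equations of [13, Appendix].

## 4 MATHEMATICAL PROOFS

### 4.1 Proof of Lemma 3.1

Let $\mathbf u=\mathbf r_m/\|\mathbf r_m\|_2$. For every incorrect $l$, Assumption 2.2 and (3) give

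$$|\mathbf u^T\mathbf y_j|\ge|\mathbf u^T\mathbf x_j|-\varepsilon>|\mathbf u^T\mathbf x_l|+\varepsilon\ge|\mathbf u^T\mathbf y_l|.$$

In particular $\mathbf r_m^T\mathbf y_j\ne0$. The OMP residual is orthogonal to all points already selected, so $j$ is available to OMP as well as to MP. Hence no incorrect index is a maximizer. □

### 4.2 Proof of Theorem 3.2

We use two standard facts, verified at the end of this section. The first is the triangle inequality

$$d(\mathbf u,\mathbf w)\le d(\mathbf u,\mathbf v)+d(\mathbf v,\mathbf w).\tag{9}$$

The second is the in-radius bound (cf. [7] and [8, Lemma 2])

$$\max_{j\text{ correct}}\cos d(\mathbf v,\mathbf x_j)\ge r_k\qquad\text{for all nonzero }\mathbf v\in\mathcal S_k.\tag{10}$$

*Condition (5) implies (7).* Put $\sigma=(\alpha+\beta)/2$ and $\eta=(\alpha-\beta)/4$, so that $\alpha=\sigma+2\eta$ and $\beta=\sigma-2\eta$. At arguments differing by $\pi$, the $\varepsilon^2$ terms of (4) coincide. Therefore

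$$\max_\theta f_\alpha(\theta)-\min_\theta f_\beta(\theta)\ \ge\ f_\alpha(-\sigma/2)-f_\beta(\pi-\sigma/2)\ =\ 4\varepsilon\cos\eta.\tag{11}$$

By Lemma 3.1, it now suffices to deduce (3) at each iteration from (7) and (6).

*First iteration.* We have $r_k-\mu=\cos\beta-\cos\alpha=4\sin\sigma\sin\eta\cos\eta$. Since $|\eta|\le\pi/8$, condition (7) says exactly that

$$\varepsilon<\sin\sigma\sin\eta.\tag{12}$$

As $0\le\sin\sigma\le1$, this forces $\eta>0$ and $\varepsilon<\sin\eta<1$. In particular, no observation is zero. The distance from $\mathbf x_i$ to the line spanned by $\mathbf y_i$ equals $\sin d(\mathbf y_i,\mathbf x_i)$ and is at most $\|\mathbf e_i\|_2\le\varepsilon$. Hence $d(\mathbf y_i,\mathbf x_i)<\eta$.

By (10), some correct $j$ has $d(\mathbf x_i,\mathbf x_j)\le\beta$. By the definition of $\mu$, every incorrect $l$ has $d(\mathbf x_i,\mathbf x_l)\ge\alpha$. Thus (9) yields

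$$d(\mathbf y_i,\mathbf x_j)\le\beta+\eta=\sigma-\eta,\qquad d(\mathbf y_i,\mathbf x_l)\ge\alpha-\eta=\sigma+\eta.$$

Both $\sigma\pm\eta$ lie in $[\beta,\alpha]\subset[0,\pi/2]$. Taking cosines and using (12),

$$\cos d(\mathbf y_i,\mathbf x_j)-\cos d(\mathbf y_i,\mathbf x_l)\ge\cos(\sigma-\eta)-\cos(\sigma+\eta)=2\sin\sigma\sin\eta>2\varepsilon.$$

This is (3) for $\mathbf r_0=\mathbf y_i$.

*Later iterations.* Let $\mathbf w=\mathbf P\mathbf r_m$, or any nonzero vector of $\mathcal S_k$ if this projection vanishes. Then $d(\mathbf w,\mathbf r_m)=\phi_m$. For every incorrect $l$, (9) gives

$$d(\mathbf r_m,\mathbf x_l)\ge d(\mathbf w,\mathbf x_l)-\phi_m\ge\theta_k-\phi_m.$$

Hence $\cos d(\mathbf r_m,\mathbf x_l)\le\cos(\max\{\theta_k-\phi_m,0\})$, and (6) gives (3). The theorem follows. □

**Proof of (9).** Let $a=d(\mathbf u,\mathbf v)$ and $b=d(\mathbf v,\mathbf w)$. Normalize the three vectors and choose signs so that $\mathbf u^T\mathbf v=\cos a$ and $\mathbf w^T\mathbf v=\cos b$. The Cauchy–Schwarz inequality for the components orthogonal to $\mathbf v$ gives $\mathbf u^T\mathbf w\ge\cos a\cos b-\sin a\sin b=\cos(a+b)$. Since $a+b\le\pi$, (9) follows. □

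**Proof of (10).** The set $\operatorname{conv}\{\pm\mathbf x_j:j\text{ correct}\}$ contains a ball of $\mathcal S_k$ of radius $r_k$. Being symmetric and convex, it contains the ball of that radius centered at the origin. For a unit vector $\mathbf v\in\mathcal S_k$, write $r_k\mathbf v$ as a convex combination of these $\pm\mathbf x_j$ and take the inner product with $\mathbf v$. This gives $r_k\le\max_{j\text{ correct}}|\mathbf v^T\mathbf x_j|$. □

## 5 A COUNTEREXAMPLE TO THE PRINTED CONDITION

We show that (8) cannot take the place of (5), however small the noise. Fix $0<\varepsilon\le1/5$, and set

$$s=2\varepsilon+\varepsilon^2/2<1/2,\qquad c=\sqrt{1-s^2}.$$

In $\mathbb R^3$, let $\mathcal S_k$ be the plane of the first two coordinates, and let the only other subspace be the third axis. Take the data of Table III, in which every noise vector has norm $\varepsilon$. Run either algorithm for $i=1$, with any positive iteration limit and any $0\le\tau<1$.

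TABLE III
DATA FOR THE COUNTEREXAMPLE

| $j$ | cluster | $\mathbf x_j^T$ | $\mathbf y_j^T$ |
|---|---|---|---|
| 1 | $k$ | $(1,0,0)$ | $(1,0,\varepsilon)$ |
| 2 | $k$ | $(s,c,0)$ | $(s-\varepsilon,c,0)$ |
| 3 | $k$ | $(s,-c,0)$ | $(s-\varepsilon,-c,0)$ |
| 4 | other | $(0,0,1)$ | $(0,0,1+\varepsilon)$ |

*Condition (8) holds.* Here $\mu=0$ and $\theta_k=\pi/2$. Omitting $\mathbf x_1$ from $\mathcal X_k$ gives the symmetric hull $[-s,s]\times[-c,c]$, of in-radius $s$. Omitting $\mathbf x_2$ or $\mathbf x_3$ gives a rectangle of in-radius $\sqrt{(1-s)/2}>1/2$. Hence $r_k=s$. Since $|f_\varphi|\le2\varepsilon+\varepsilon^2$, the penalty in (8) is at most $\varepsilon(4\varepsilon+2\varepsilon^2)<\varepsilon<r_k-\mu$.

*SDP fails.* We have

$$\mathbf y_1^T\mathbf y_2=\mathbf y_1^T\mathbf y_3=\varepsilon+\varepsilon^2/2<\varepsilon+\varepsilon^2=\mathbf y_1^T\mathbf y_4.$$

Both algorithms therefore begin by selecting the incorrect index $4$.

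*Condition (6) holds for every nonzero residual with $m\ge1$.* The first selection leaves $\mathbf r_1=\mathbf x_1\in\mathcal S_k$. Later OMP residuals are orthogonal to $\mathbf y_4$, so they lie in $\mathcal S_k$. For MP, a nonzero residual in $\mathcal S_k$ is orthogonal to $\mathbf y_4$ but not to both of $\mathbf y_2,\mathbf y_3$, which form a basis of $\mathcal S_k$. MP thus selects one of these two, and its residual also stays in $\mathcal S_k$. In both cases $\phi_m=0$, so the left side of (6) equals $2\varepsilon$. By (10), the right side is at least $s>2\varepsilon$.

The wrong neighbor also survives in the final representation of $\mathbf y_1$. Since $\mathbf y_4$ is orthogonal to $\mathbf y_2$ and $\mathbf y_3$, both algorithms assign it the nonzero coefficient $\varepsilon/(1+\varepsilon)$.

## 6 CONCLUSION

The coherence-based guarantee of [13], with its extra factor of $\varepsilon$ removed, follows from a single $2\varepsilon$-margin test and the triangle inequality for angles. The extreme inner products of noisy points need not be computed, because two values of $f_\varphi$ extract all that is required from the hypothesis. The same proof gives the less demanding condition (7). In particular, the first neighbor is correct whenever the in-radius exceeds the coherence by more than $4\varepsilon$.
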